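# Parametric Unrealizability Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proofs that a program-synthesis problem is *unrealizable*, meaning that no program in its grammar meets its specification. The known relatively complete logics for this task treat deterministic integer programs and reason about vectors of states. They give up Hoare's invariant rule to obtain completeness, and proofs that need infinitely many examples use assertions over infinite arrays.

We present *parametric unrealizability logic*, whose assertions describe one state together with parameters that depend on the program. Its only loop rule is the invariant rule, and programs may contain binary angelic and demonic choice. The logic is sound over every total data algebra of finite signature with an equality test and a conditional. It is relatively complete whenever the assertion language defines the one-example input-output relation of each deterministic grammar. In particular, first-order arithmetic suffices for every unrealizable integer problem with a first-order specification, however many examples are needed. For no proof system can our hypothesis be weakened to Cook's hypothesis about single programs. Over the integers, we also give relatively complete extensions for termination and, with array assertions, for unbounded choice.

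## 1 Introduction

A synthesis problem consists of a grammar of candidate programs and a specification. A proof that no candidate works must cover infinitely many programs, and different programs may fail on different inputs.

**Example 1.1.** The following programs process $y$ items in batches of a fixed size. Each batch may fail, as modeled by the demonic choice $\sqcap$, and $x$ counts the failures:

$$\mathit{Start}\to \mathsf{while}\ 0<y\ \mathsf{do}\ \big(y:=y-K;\ (\mathsf{skip}\sqcap x:=x+1)\big)\qquad K\to 1\mid K+1$$

Starting from $x=0$ and $y\ge 0$, every run should end with $x<2$. A large batch size handles any finite set of inputs. The problem is nevertheless unrealizable, because batch size $p$ fails on $y=p+1$.

Kim, D'Antoni, and Reps [2023] introduced *unrealizability logic* (UL) for proofs of this kind. Their main theorem is that UL is sound and relatively complete for deterministic integer programs. It has three limitations.

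- Completeness depends on the axiom While_Exact, whose postcondition quantifies over guards and bodies and spells out their executions.
- Infinitely many examples are handled by infinite *vector-states*. Arithmetic with quantified infinite arrays has the strength of second-order arithmetic.
- Demonic nondeterminism and richer data types are left open, so Example 1.1 is out of scope.

Kim, Nagy, Reps, and D'Antoni [2025] later replaced the loop axiom by compositional rules, again for deterministic integer programs and vector-states. They also proved that ordinary single-state triples admit no complete compositional loop rule.

We remove all three limitations by changing what a triple asserts:

> For every program in the set, there is a value of the parameter $p$ for which the program satisfies the Hoare triple with precondition $P(p)$ and postcondition $Q(p)$.

The parameter is chosen after the program and before the input. It therefore stays fixed across loop iterations and across examples.

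*Contributions.*

- A compositional logic for sets of programs with loops and binary angelic and demonic choice, using single-state assertions and the invariant rule (§3).
- Soundness, and relative completeness over any data algebra for which the *one-example* behavior of *deterministic* grammars is definable. Derivations use linearly many rule applications (Theorems 4.1 and 4.3).
- Under the same hypothesis, one derivable triple for each deterministic nonterminal that implies all its valid vector-state triples (Corollary 4.9).
- A proof that definability for single programs is not enough (Theorem 4.10), and two extensions over the integers (Theorems 4.11 and 4.12).

§5 returns to Example 1.1, §6 discusses related work, and §7 concludes. Appendix A contains the proofs.

## 2 Motivating Examples

We write $\langle p\mid D\rangle\{P\}\,S\,\{Q\}$ for the statement displayed above, with $p$ restricted to values satisfying $D$. We omit $D$ when it is true. In a triple about expressions, $r$ denotes the result.

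### 2.1 Challenge 1: Keeping a Loop Fixed

**Example 2.1** (from Kim et al. [2025]). Consider

$$W\to\mathsf{while}\ x<E\ \mathsf{do}\ x:=x+1\qquad E\to 0\mid E+2.$$

From $x=0$, each of these loops ends with $x$ even. An invariant shared by all the loops must contain $x=1$, where the guard $x<0$ permits an exit. So no shared invariant proves the claim.

Induction on $E$ gives $\langle p\mid p\ge0\wedge\mathrm{even}(p)\rangle\{\mathit{true}\}\,E\,\{r=p\}$. The invariant $x\le p$ then yields the postcondition $x=p$, which implies that $x$ is even.

### 2.2 Challenge 2: Infinitely Many Examples

**Example 2.2** (from Kim et al. [2023]). The goal is to copy $y$ into $x$ using

$$S\to \mathsf{if}\ y==K\ \mathsf{then}\ x:=K\ \mathsf{else}\ S\ \mid\ x:=K\qquad K\to0\mid K+1.$$

Every finite set of examples with $y\ge0$ is realizable. We prove $\langle p\rangle\{\mathit{true}\}\,S\,\{x<p\}$ by induction. If an assignment stores $p_1$, take $p=p_1+1$. If the branches of a conditional have bounds $p_1$ and $p_2$, take their maximum. A program with bound $p$ then fails on the input $y=p$.

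### 2.3 Why Not Vector-States?

Kim et al. [2025] show that a complete compositional method must be able to distinguish the behavior of a program on unboundedly many inputs. A vector-state does so by listing the inputs. A parameter does so by describing the program's behavior on all inputs at once. Parametric triples determine the vector-state semantics (Corollary 4.9), so our theorem is consistent with their lower bound.

## 3 Parametric Unrealizability Logic

### 3.1 Preliminary Definitions

A *data algebra* $A$ is a one-sorted algebra of total operations over a finite signature $\Sigma$. We require distinct constants $0$ and $1$, an equality test $==$ with values in $\{0,1\}$, and an operation $\mathsf{ite}(c,a,b)$ that returns $a$ if $c\ne0$ and $b$ otherwise. Tests are treated as operations, and a guard holds when its value is nonzero. Every quantifier-free $\Sigma$-formula is then effectively equivalent to one of the form $g\neq0$.

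We write $\mathbf Z$ for the integers with the arithmetic, comparison, and Boolean operations of UL. Division by zero returns $0$.

An *assertion structure* $M$ is a many-sorted first-order structure that has $A$, with its operations, as one sort. *Definable* means first-order definable in $M$ without parameters. Examples are $\mathbf Z$ itself and its expansion $\mathbf Z^{\mathrm{arr}}$ by a sort of all infinite integer arrays.

Fix program variables $\bar x=(x_1,\dots,x_k)$. A state is an element of $A^k$. Expressions $e$ are $\Sigma$-terms in $\bar x$, and statements are

$$s::=\mathsf{skip}\mid x_i:=e\mid s;s\mid\mathsf{if}\ e\ \mathsf{then}\ s\ \mathsf{else}\ s\mid\mathsf{while}\ e\ \mathsf{do}\ s\mid s\sqcup s\mid s\sqcap s.$$

Here $\sqcup$ is angelic choice and $\sqcap$ is demonic choice. *Deterministic* means that neither occurs. We call both expressions and statements *terms*.

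For sets of states, let $e\,?\,X:Y$ consist of the states of $X$ where $e\ne0$ and the states of $Y$ where $e=0$. We use the same notation for formulas. The semantics is the usual monotone predicate transformer [Back and von Wright 1998]:

$$\begin{aligned}
\mathrm{wp}(\mathsf{skip},Z)&=Z\\
\mathrm{wp}(x_i:=e,Z)&=\{\sigma\mid\sigma[x_i\mapsto e(\sigma)]\in Z\}\\
\mathrm{wp}(s_1;s_2,Z)&=\mathrm{wp}(s_1,\mathrm{wp}(s_2,Z))\\
\mathrm{wp}(\mathsf{if}\ e\ \mathsf{then}\ s_1\ \mathsf{else}\ s_2,Z)&=e\,?\,\mathrm{wp}(s_1,Z):\mathrm{wp}(s_2,Z)\\
\mathrm{wp}(\mathsf{while}\ e\ \mathsf{do}\ s,Z)&=\mu X.\ e\,?\,\mathrm{wp}(s,X):Z\\
\mathrm{wp}(s_1\sqcup s_2,Z)&=\mathrm{wp}(s_1,Z)\cup\mathrm{wp}(s_2,Z)\\
\mathrm{wp}(s_1\sqcap s_2,Z)&=\mathrm{wp}(s_1,Z)\cap\mathrm{wp}(s_2,Z).
\end{aligned}$$

Two expressions are *equivalent* if they denote the same function, and two statements are equivalent if they denote the same transformer. Equivalence is a congruence.

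A *template* $T$ is a term whose leaves may be expression or statement nonterminals. A *grammar* $G$ is a finite set of well-typed productions $N\to T$ in which $T$ is not a bare nonterminal. Its size $|G|$ is its total number of symbols. The language $L(T)$ is obtained by expanding each nonterminal occurrence independently.

**Definition 3.1 (Synthesis Problem).** A synthesis problem consists of a statement nonterminal $N$ of a grammar and formulas $\mathit{In}$ and $\psi$ of $M$. It is *realizable* if some $s\in L(N)$ satisfies $\sigma\in\mathrm{wp}(s,\{\sigma'\mid\psi(\sigma,\sigma')\})$ for all $\sigma$ satisfying $\mathit{In}$.

Divergence thus counts as failure. §4.3 treats the other convention.

### 3.2 Basic Definitions for the Logic

An unrealizability proof takes the side of the adversary, who resolves the demonic choices. Define

$$\mathrm{adv}(s,Y)=A^k\setminus\mathrm{wp}(s,A^k\setminus Y).$$

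From these states the adversary can force $s$ to diverge or to stop in $Y$. By complementation, $\mathrm{adv}$ obeys the equations of $\mathrm{wp}$ with the two choices exchanged and with a *greatest* fixed point for loops. For deterministic $s$ it is the weakest liberal precondition. For an expression, put $\mathrm{adv}(e,Y)=\{\sigma\mid(\sigma,e(\sigma))\in Y\}$.

Assertions are formulas of $M$ over $\bar x$ and *logical variables*. Postconditions of expressions may also mention $r$. Given a valuation $\eta$ of the logical variables, $P_\eta$ is the set defined by $P$.

A *prefix* $\Delta=\langle\bar p\mid D\rangle$ consists of a possibly empty tuple of logical variables, called *parameters*, and a formula $D$ with no other free variables. Prefixes with disjoint parameters are combined by $\Delta_1\Delta_2=\langle\bar p_1\bar p_2\mid D_1\wedge D_2\rangle$.

**Definition 3.2 (Validity).** The triple $\langle\bar p\mid D\rangle\{P\}\,T\,\{Q\}$ is *valid* if, for each $t\in L(T)$, there is a tuple $\bar a$ satisfying $D$ such that $P_\eta\subseteq\mathrm{adv}(t,Q_\eta)$ for every $\eta$ with $\eta(\bar p)=\bar a$.

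Unfolding the definitions shows that a synthesis problem is unrealizable if and only if the following triple is valid:

$$\langle\bar p\mid \mathit{In}(\bar p)\rangle\ \{\bar x=\bar p\}\ N\ \{\neg\psi(\bar p,\bar x)\}.\tag{1}$$

### 3.3 The Rules of the Logic

Judgements have the form $\Gamma\vdash H$, where $H$ is a triple and $\Gamma$ is a finite set of triples about nonterminals. We omit $\Gamma$ when a rule leaves it unchanged, and we omit empty prefixes.

Prefixes combined in a conclusion must have disjoint parameters. A parameter of one premise may occur as an ordinary logical variable in another.

**Rules for expressions.** Here $f\in\Sigma$ has arity $n\ge0$ and $\bar v$ is fresh.

$$\frac{}{\{Q[x_i/r]\}\,x_i\,\{Q\}}\ \textsf{Var}\qquad
\frac{\Delta_i\{P\}\,E_i\,\{Q_i\}\quad(1\le i\le n)}{\Delta_1\cdots\Delta_n\{P\}\,f(E_1,\dots,E_n)\,\{\exists\bar v.\ r=f(\bar v)\wedge\bigwedge_iQ_i[v_i/r]\}}\ \textsf{Op}$$

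**Rules for statements.**

$$\frac{}{\{Q\}\,\mathsf{skip}\,\{Q\}}\ \textsf{Skip}\qquad
\frac{\Delta\{P\}\,E\,\{Q[r/x_i]\}}{\Delta\{P\}\,x_i:=E\,\{Q\}}\ \textsf{Assign}\qquad
\frac{\Delta_1\{P\}\,S_1\,\{R\}\quad\Delta_2\{R\}\,S_2\,\{Q\}}{\Delta_1\Delta_2\{P\}\,S_1;S_2\,\{Q\}}\ \textsf{Seq}$$

$$\frac{\Delta_0\{P\}\,E\,\{r\,?\,P_1:P_2\}\qquad\Delta_i\{P_i\}\,S_i\,\{Q\}\quad(i=1,2)}{\Delta_0\Delta_1\Delta_2\{P\}\,\mathsf{if}\ E\ \mathsf{then}\ S_1\ \mathsf{else}\ S_2\,\{Q\}}\ \textsf{ITE}$$

$$\frac{\Delta_0\{I\}\,E\,\{r\,?\,J:Q\}\qquad\Delta_1\{J\}\,S\,\{I\}}{\Delta_0\Delta_1\{I\}\,\mathsf{while}\ E\ \mathsf{do}\ S\,\{Q\}}\ \textsf{While}$$

$$\frac{\Delta_i\{P_i\}\,S_i\,\{Q\}\quad(i=1,2)}{\Delta_1\Delta_2\{P_1\wedge P_2\}\,S_1\sqcup S_2\,\{Q\}}\ \textsf{Angel}\qquad
\frac{\Delta_i\{P_i\}\,S_i\,\{Q\}\quad(i=1,2)}{\Delta_1\Delta_2\{P_1\vee P_2\}\,S_1\sqcap S_2\,\{Q\}}\ \textsf{Demon}$$

**Structural rules.**

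*Adapt* derives $\langle\bar p'\mid D'\rangle\{P'\}\,T\,\{Q'\}$ from $\langle\bar p\mid D\rangle\{P\}\,T\,\{Q\}$, provided that $M$ satisfies

$$\forall\bar p.\ D\to\exists\bar p'.\Big(D'\wedge\forall\bar z'\,\forall\bar x.\big(P'\to\exists\bar z.\,(P\wedge\forall\bar o.\,(Q\to Q'))\big)\Big).\tag{2}$$

To form (2), first rename the logical variables of the two triples apart. The tuples $\bar z$ and $\bar z'$ list the free logical variables, other than parameters, of the premise and the conclusion. The tuple $\bar o$ is $\bar x$ for statements and $r$ for expressions. This is the only rule that consults the oracle for $M$.

*ApplyHP* derives $\Gamma\vdash H$ for $H\in\Gamma$.

*HP* is simultaneous induction over the grammar. Let $H_j=\Delta_j\{P_j\}\,N_j\,\{Q_j\}$ for $1\le j\le n$. Then

$$\frac{\Gamma,H_1,\dots,H_n\vdash\Delta_j\{P_j\}\,T\,\{Q_j\}\quad\text{for every } j \text{ and every production }N_j\to T}{\Gamma\vdash H_i}\ \textsf{HP}$$

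There is no rule that passes from a set of programs to a subset. Such a rule would discharge the premises of HP from its own hypotheses.

## 4 Soundness, Completeness, and Other Theoretical Results

**Theorem 4.1 (Soundness).** For every data algebra and every assertion structure over it, each triple derivable from the empty context is valid.

As in Cook [1978], completeness needs a hypothesis on the assertion language.

**Definition 4.2.** $M$ is *expressive* if, for every statement nonterminal $N$ of every deterministic grammar over any finite tuple of variables, the relation $\{(\sigma,\sigma')\mid\text{some }s\in L(N)\text{ maps }\sigma\text{ to }\sigma'\}$ is definable.

This asks that the strongest triple of Kim et al. [2023] can be written down for vector-states of length one. Every expansion of an expressive structure is expressive. The structure $\mathbf Z$ is expressive because these relations are computably enumerable (c.e.). Every structure over a finite data algebra is also expressive (§A.2).

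**Theorem 4.3 (Relative Completeness).** Let $M$ be expressive, and let $G$ be any grammar, possibly containing loops, $\sqcup$, and $\sqcap$. Every valid triple about a nonterminal of $G$ is derivable, using HP once and $O(|G|)$ rule applications in total. In particular, a synthesis problem is unrealizable if and only if (1) is derivable.

### 4.1 A Sketch of the Proof of Completeness

Expressiveness provides only the *union* of the behaviors in a set of programs. We need to describe the programs one at a time, including nondeterministic ones, and $A$ need not come with any arithmetic. The first step uses a grammar to guess a finite table and a loop to check it.

**Lemma 4.4 (Effective Disjunctions).** If $M$ is expressive, then every c.e. disjunction of quantifier-free $\Sigma$-formulas in a fixed finite tuple of variables is definable.

This lets us name programs by data tuples of a fixed length $d$. A *name variable* is a $d$-tuple of logical variables. A *pattern* is a statement in which some subterms are replaced by name variables, possibly with repetitions.

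**Lemma 4.5 (Names).** Let $M$ be expressive, and fix $\bar x$ and a formula $Q_0(\bar u,\bar x)$. For some $d$ there is a relation "$a$ names $t$" between $A^d$ and terms such that every term has a name and terms with a common name are equivalent. Moreover, the following are definable.

1. For each template $T$, the predicate $D_T(p)$: $p$ names a member of $L(T)$.
2. The predicate $\mathrm{Ev}(p,\bar x,r)$: $p$ names an expression $e$ with $e(\bar x)=r$.
3. For each pattern $\tau$, the predicate $\lceil\tau\rceil$: the name variables of $\tau$ name terms of the required types, and $\bar x\in\mathrm{adv}(s,Q_0(\bar u,\cdot))$ for the statement $s$ obtained by substituting those terms into $\tau$.

For expression templates $E$ and statement templates $S$, define the *strongest triples*

$$H_E=\langle p\mid D_E\rangle\{\mathit{true}\}\,E\,\{\mathrm{Ev}(p,\bar x,r)\},\qquad
H_S=\langle p\mid D_S\rangle\{\lceil p;c\rceil\}\,S\,\{\lceil c\rceil\}.$$

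The name variable $c$ stands for an arbitrary continuation.

**Lemma 4.6 (Derivability of the Strongest Triples).** Given the formulas of Lemma 4.5, $H_N$ is derivable for each nonterminal $N$, using HP once and $O(|G|)$ rule applications.

**Lemma 4.7 (Derivability of Valid Triples).** Every valid triple about an expression nonterminal $N$ follows from $H_N$ by one application of Adapt. The same holds for every valid triple with postcondition $Q_0$ about a statement nonterminal.

Theorem 4.3 follows. For a statement goal, take $Q_0$ to be its postcondition and $\bar u$ to be all logical variables free in it. For an expression goal, any $Q_0$ will do.

### 4.2 Exact Summaries and the Role of Expressiveness

An *exact summary* of a statement nonterminal $N$ of a deterministic grammar is a pair of formulas $D(\bar p)$ and $R(\bar p,\bar z,\bar x)$ with the following property. As $\bar a$ ranges over $D$, the relations $R(\bar a,\cdot,\cdot)$ are exactly the input-output relations of the programs in $L(N)$.

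**Theorem 4.8.** $M$ is expressive if and only if every statement nonterminal of every deterministic grammar has an exact summary.

A vector-state is a finite or infinite sequence of states. For sets $\mathcal P$ and $\mathcal Q$ of vector-states, the UL triple $\{\!|\mathcal P|\!\}\,N\,\{\!|\mathcal Q|\!\}$ says that whenever some $s\in L(N)$ maps $X\in\mathcal P$ entrywise to $X'$, then $X'\in\mathcal Q$.

**Corollary 4.9.** Let $M$ be expressive and let $(D,R)$ be an exact summary of $N$. Then $\langle\bar p\mid D\rangle\{\bar x=\bar z\}\,N\,\{R\}$ is derivable. For all $\mathcal P$ and $\mathcal Q$, the UL triple holds if and only if

$$D(\bar p)\ \wedge\ X\in\mathcal P\ \wedge\ \big(\forall i.\,R(\bar p,X_i,X'_i)\big)\ \to\ X'\in\mathcal Q$$

holds for all $\bar p$ and all $X,X'$ of equal length.

Over $\mathbf Z$, one derivation in first-order arithmetic therefore accounts for every valid UL triple about $N$. Arrays occur only in the last implication, which mentions no programs.

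Cook's original hypothesis concerns individual programs. It is too weak for sets of programs, whatever rules one chooses.

**Theorem 4.10.** There is a data algebra with a decidable first-order theory, over which each deterministic program has a quantifier-free definable input-output relation, but the unrealizable deterministic one-example problems do not form a c.e. set. Hence no effective proof system for unrealizability is sound and complete relative to this theory.

### 4.3 Termination and Unbounded Choice

Both extensions in this section use the data algebra $\mathbf Z$.

*Termination.* Define $\mathrm{adv}^{\downarrow}$ like $\mathrm{adv}$, but with least fixed points. A *flagged* statement triple carries a formula $\delta$ over logical variables, read as "divergence is allowed". Its validity uses $\mathrm{adv}$ at valuations satisfying $\delta$ and $\mathrm{adv}^{\downarrow}$ at the others.

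All statement triples in an instance of a statement rule carry the same flag. Each premise of HP carries the flag of the triple being proved. In (2), the conjunct $P$ becomes $P\wedge(\delta\to\delta')$. Finally, While acquires a variant, as in Harel [1979]:

$$\frac{\Delta_0\{n\ge0\wedge I\}\,E\,\{r\,?\,J:Q\}\qquad\Delta_1\{J\}\,S\,\{\exists m\ge0.\ I[m/n]\wedge(\delta\vee m<n)\}_\delta}{\Delta_0\Delta_1\{\exists n\ge0.\,I\}\,\mathsf{while}\ E\ \mathsf{do}\ S\,\{Q\}_\delta}$$

Here $m$ is fresh, and $n$ is neither a parameter nor free in $Q$ or $\delta$.

**Theorem 4.11.** For $M=\mathbf Z$, a flagged triple about a nonterminal is derivable if and only if it is valid.

With the flag $\mathit{false}$, triple (1) expresses unrealizability under partial correctness. With the flag $\neg\exists\bar x.R$, the triple of Corollary 4.9 also certifies exactly where each program terminates.

*Unbounded choice.* For an arithmetical set $V$, let $x_i:=\sqcup V$ and $x_i:=\sqcap V$ choose a value from $V$ angelically and demonically. Their weakest preconditions quantify over $V$ existentially and universally, respectively. Add the following axioms to the unflagged logic:

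$$\{\forall v\in V.\,Q[v/x_i]\}\ x_i:=\sqcup V\ \{Q\}\qquad\{\exists v\in V.\,Q[v/x_i]\}\ x_i:=\sqcap V\ \{Q\}.$$

**Theorem 4.12.** With unbounded choice and $M=\mathbf Z^{\mathrm{arr}}$, a triple about a nonterminal is derivable if and only if it is valid. No effective proof system for unrealizability of such problems is sound and complete relative to the first-order theory of $\mathbf Z$.

## 5 The Power of Parametric Unrealizability Logic

The completeness proof uses coding, as Cook's does. In a particular proof, a parameter needs to record only the feature of the program that matters.

**Example 5.1 (Loops, Demonic Choice, and Infinitely Many Examples).** We prove that Example 1.1 is unrealizable. Let $\Delta=\langle p\mid p\ge1\rangle$. By HP we have $\Delta\{\mathit{true}\}\,K\,\{r=p\}$. Take the invariant

$$I\ \equiv\ p\ge1\wedge\big(x\ge2\ \vee\ (x=1\wedge y>0)\ \vee\ (x=0\wedge y>p)\big),$$

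and put $I'\equiv I\vee I[x+1/x]$. Demon gives $\{I'\}\ \mathsf{skip}\sqcap x:=x+1\ \{I\}$.

Next, $I$ implies $I'[y-p/y]$. If $x\ge1$, then $x+1\ge2$. Otherwise $x+1=1$ and $y-p>0$. The triple for $K$ thus yields $\Delta\{I\}\,y:=y-K\,\{I'\}$, and Seq shows that the body preserves $I$.

Since $I\wedge y\le0$ implies $x\ge2$, While and HP give $\Delta\{I\}\,\mathit{Start}\,\{x\ge2\}$. Adapt, with witnesses $q_1=0$ and $q_2=p+1$, concludes

$$\langle q_1,q_2\mid q_1=0\wedge q_2\ge0\rangle\ \{x=q_1\wedge y=q_2\}\ \mathit{Start}\ \{x\ge2\},$$

which is triple (1).

Every side condition here and in Examples 2.1 and 2.2 is a sentence of Presburger arithmetic. All three proofs can therefore be checked by a decision procedure.

## 6 Related and Future Work

*Unrealizability.* Hu et al. [2019] reduce unrealizability on finitely many examples to program verification. Triples over grammars, the rules HP and ApplyHP, and the use of strongest triples in this setting come from Kim et al. [2023]. Nagy et al. [2024] automate a variant of UL with an adaptation rule and prove it relatively complete for loop-free programs. Their summary $\exists n.\forall i.\,x[i]<n$ is the vector form of our triple in Example 2.2.

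The closest completeness result is that of Kim et al. [2025], whose loop rules encode a compositional vector-state semantics, with or without divergence. They also note that one could analyze an interpreter using assertions that relate program text to states. The assertions in our completeness proof are of this kind, although our rules mention neither program codes nor an interpreter. Kim [2024] encodes integer synthesis in first-order arithmetic in order to classify its complexity. Meyer et al. [2024] give a logic for the dual problem of realizability.

*Auxiliary parameters.* The nearest precedent for our parameters is the work of Unno et al. [2013], who obtain relative completeness for higher-order programs by adding integer parameters that represent functions. Adapt extends the consequence rule of Kleymann [1999] with quantifiers for the two prefixes. Strongest triples go back to Gorelick [1975], and Mamouras [2016] studies Hoare rules for single programs with both kinds of choice.

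*Expressive structures.* The division into a locally finite case and an arithmetic case is due to Lipton [1977] and was developed by Clarke et al. [1983]. For a range of programming languages, Hungar [1994] characterizes the expressive structures by this division together with evaluation predicates. Lemmas 4.4 and 4.5 are counterparts for grammars of programs, which we prove directly. The algebra in Theorem 4.10, and the boundedness of iterative programs on it, go back to Kfoury [1983].

*Future work.* We do not address how to find parametric invariants automatically, and our size bound counts rule applications and not the lengths of assertions. We also do not treat recursive procedures inside the synthesized programs.

## 7 Conclusion

Letting a triple choose a parameter for each program makes the ordinary Hoare rules relatively complete for sets of programs, provided that one-example behavior is definable. The same device handles loops, infinitely many examples, and binary angelic and demonic choice. Over the integers it needs only first-order arithmetic.

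## A Proofs

### A.1 Soundness

**Proof of Theorem 4.1.** Let $L_n(N)$ contain the terms of $L(N)$ with at most $n$ nodes. For a template $T$, let $L_n(T)$ contain the terms obtained by replacing each nonterminal occurrence $N$ by a member of $L_n(N)$. Call a triple *$n$-valid* if Definition 3.2 holds with $L_n$ in place of $L$.

We show by induction on the derivation of $\Gamma\vdash H$ that, for all $n$, if $\Gamma$ is $n$-valid then so is $H$. The theorem follows because $L(T)=\bigcup_nL_n(T)$.

*Expression and statement rules.* Take a term in $L_n$ of the conclusion's template. For each immediate subterm, choose parameter values using the corresponding premise. The parameter tuples are disjoint, so these choices together satisfy the combined prefix.

Under any valuation that agrees with them, the inclusions asserted by all the premises hold simultaneously. For every rule except While, the conclusion now follows from the equation for $\mathrm{adv}$ and monotonicity. For While, the premises give $I\subseteq e\,?\,\mathrm{adv}(s,I):Q$, so $I$ is contained in the greatest fixed point.

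*Adapt.* Given $t$, choose $\bar p$ by the premise and then $\bar p'$ by (2). Given $\bar z'$ and a state $\sigma\in P'$, sentence (2) supplies $\bar z$ with $\sigma\in P$, so $\sigma\in\mathrm{adv}(t,Q)$. Its last conjunct then gives $\sigma\in\mathrm{adv}(t,Q')$.

*ApplyHP and HP.* ApplyHP is immediate. For HP, assume that $\Gamma$ is $n$-valid, and hence $m$-valid for all $m\le n$. We show by induction on $m\le n$ that every $H_j$ is $m$-valid.

The case $m=0$ is vacuous. If the claim holds for $m<n$, the outer induction hypothesis makes every premise $m$-valid. No right-hand side is a bare nonterminal, so $L_{m+1}(N_j)\subseteq\bigcup_{N_j\to T}L_m(T)$. Hence $H_j$ is $(m+1)$-valid. ∎

### A.2 Definability

Write $A[\bar a]$ for the subalgebra generated by $\bar a$. Call $A$ *uniformly locally finite* (ULF) if, for each $m$, there is a finite bound on $|A[\bar a]|$ over all $\bar a\in A^m$.

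Suppose that $A$ is ULF. Since $\Sigma$ is finite, the pairs $(A[\bar a],\bar a)$ with $\bar a\in A^m$ fall into finitely many isomorphism types. The function denoted by an expression is determined by its values at one representative of each type, and each such value has finitely many possibilities. Therefore:

> (∗) If $A$ is ULF, there are finitely many inequivalent expressions in $m$ variables. Hence every disjunction of quantifier-free $\Sigma$-formulas in $m$ variables is equivalent to a finite one.

The relation in Definition 4.2 is such a disjunction, with one disjunct for each terminating path of each program. So every assertion structure over a ULF algebra, and in particular over a finite one, is expressive.

Now let $\varphi(\bar y)$ be a first-order formula whose relation symbols are the graphs of the $\Sigma$-operations and further symbols $R_1,\dots,R_h$. Let $X_\varphi$ be the set of tuples $\bar a$ for which there exist

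- a finite set $F\subseteq A[\bar a]$ containing $0$ and the entries of $\bar a$, and
- relations $R_1,\dots,R_h$ on $F$,

such that $\varphi(\bar a)$ holds in $F$ with these relations and the graphs restricted to $F$.

**Lemma A.1 (Finite Witnesses).** From $\varphi$ one can compute a deterministic grammar over variables $(\bar y,\bar w)$, with a nonterminal $N$, such that for all $\bar a$ and $\bar b$, some $s\in L(N)$ terminates on $(\bar a,\bar b)$ if and only if $\bar a\in X_\varphi$.

*Proof.* We first describe a flowchart that calls unknown functions $\mathit{next},\chi_1,\dots,\chi_h$. It never changes $\bar y$, and it initializes all its other variables.

On input $\bar a$, it computes $d_0=0$ and $d_{i+1}=\mathit{next}(\bar a,d_i)$ until $d_{n+1}=d_n$. It diverges if this never happens. Let $F=\{d_0,\dots,d_n\}$. The flowchart can traverse $F$ again at any time by restarting this iteration.

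It then checks that $F$ contains the entries of $\bar a$ and evaluates $\varphi(\bar a)$. Each quantifier becomes a traversal of $F$, and $R_j(\bar d)$ is read as $\chi_j(\bar a,\bar d)\ne0$. The flowchart halts if both checks succeed and diverges otherwise.

If the unknown functions are given by expressions and the flowchart halts, then $F\subseteq A[\bar a]$, so $\bar a\in X_\varphi$.

Conversely, let $F$ and $\bar R$ witness $\bar a\in X_\varphi$. List $F$ without repetitions as $d_0=0,\dots,d_n$. Let $\mathit{next}(\bar a,\cdot)$ map $d_i$ to $d_{\min(i+1,n)}$, and let $\chi_j(\bar a,\cdot)$ be the characteristic function of $R_j$ on $F$. These are finite tables, and each of their entries is the value of an expression at $\bar a$. Nested uses of $\mathsf{ite}$ and $==$ therefore express them, and with these expressions the flowchart halts.

It remains to make all calls to a function use the same expression, because a grammar expands occurrences independently. We apply the folklore translation of a flowchart into a single loop, storing a program counter and a return address in variables with values $0$ and $1$.

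Each unknown function receives exactly one instruction $\mathit{out}:=E_j$. The nonterminal $E_j$ generates all expressions in $\bar y$ and the argument variables of that function. A call copies its arguments, saves its return address, and jumps to this instruction. Let the resulting template be the only production of $N$. Each $E_j$ occurs in it once, so $L(N)$ consists of the instances of the flowchart. ∎

**Proof of Lemma 4.4.** Write the disjunction as $\bigvee_{g\in\Theta}g(\bar z)\ne0$, where $\Theta$ is a c.e. set of expressions. If $A$ is ULF, apply (∗). Otherwise, fix $m$ such that $|A[\bar c]|$ has no finite bound over $\bar c\in A^m$. Also fix a Turing machine that prints the members of $\Theta$.

Let $\mathcal K$ be the class of finite structures $(F,(G_f)_{f\in\Sigma},\bar z)$ with the following two properties.

- Each $G_f$ is the graph of a partial operation on $F$, and the constant $0$ is defined.
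- Some $g$ printed within $|F|$ steps has, under these partial operations, a defined value at $\bar z$ that differs from $0$.

The class $\mathcal K$ is closed under isomorphism and decidable in polynomial time. Fagin's theorem [1974] states that every isomorphism-closed NP class of finite structures is defined by an existential second-order sentence. So $\mathcal K$ is defined by some $\exists\bar R.\,\varphi(\bar z)$.

Regard $\varphi$ as a formula in $\bar z$ and $m$ further unused variables. We claim that

$$\bigvee_{g\in\Theta}g(\bar a)\ne0\iff\exists\bar c\in A^m.\ (\bar a,\bar c)\in X_\varphi.$$

From right to left, an evaluation that is defined inside $F$ agrees with evaluation in $A$.

From left to right, suppose that $g(\bar a)\neq0$ and that $g$ is printed within $n$ steps. Choose $\bar c$ with $|A[\bar c]|\ge n$. Let $F$ consist of $0$, the entries of $\bar a$ and $\bar c$, the values at $\bar a$ of all subexpressions of $g$, and $n$ distinct elements of $A[\bar c]$. The resulting structure lies in $\mathcal K$.

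Finally, $X_\varphi$ is definable by Lemma A.1 and expressiveness. ∎

We next express nondeterministic statements through c.e. sets of finite conditions. A *clause* is a pair $(g,Y)$, where $g$ is an expression and $Y$ is a finite set of $k$-tuples of expressions. Evaluating $Y$ at $\sigma$ gives a finite set of states $Y(\sigma)$. Two clauses are equivalent if they give the same map $\sigma\mapsto(g(\sigma),Y(\sigma))$.

**Lemma A.2 (Unfolding).** The transformer $\mathrm{wp}(s,\cdot)$ preserves unions of increasing sequences. There is a set $U(s)$ of clauses, c.e. uniformly in $s$, such that for all $\sigma$ and $Z$,

$$\sigma\in\mathrm{wp}(s,Z)\iff\exists(g,Y)\in U(s).\ g(\sigma)\ne0\wedge Y(\sigma)\subseteq Z.$$

*Proof.* Define $\mathrm{wp}_n$ by the equations of $\mathrm{wp}$, replacing each least fixed point by the $n$th iterate from $\emptyset$. It is monotone in $n$ and in $Z$. We show by induction on $s$ that, for every increasing sequence $(Z_n)$ with union $Z$,

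$$\bigcup_n\mathrm{wp}_n(s,Z_n)=\mathrm{wp}(s,Z).\tag{3}$$

Skip and assignments are immediate. For $s_1;s_2$, apply the hypothesis for $s_1$ to the increasing sequence $\mathrm{wp}_n(s_2,Z_n)$. For conditionals and choices, increasing unions commute with binary unions and intersections.

For a loop with guard $e$ and body $s$, put

$$F_n(X)=e\,?\,\mathrm{wp}_n(s,X):Z_n,\qquad F(X)=e\,?\,\mathrm{wp}(s,X):Z.$$

The sets $X_n=F_n^n(\emptyset)$ increase. Let $X$ be their union. By the induction hypothesis, $F(X)=\bigcup_nF_n(X_n)\subseteq\bigcup_nX_{n+1}=X$, so $\mu F\subseteq X$. The hypothesis for constant sequences gives $F_n\subseteq F$ pointwise, so $X\subseteq\mu F$. This proves (3).

Equation (3) implies $\mathrm{wp}_n\subseteq\mathrm{wp}$, and the two facts together give preservation of increasing unions.

By induction on $s$, the set $\mathrm{wp}_n(s,Z)$ is defined by a positive Boolean combination of quantifier-free $\Sigma$-formulas and atoms $\bar e\in Z$. This combination is computable from $s$ and $n$. Each disjunct of its disjunctive normal form gives a clause. Let $U(s)$ collect these clauses over all $n$, and apply (3) with $Z_n=Z$. ∎

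**Proof of Lemma 4.5.** Call terms and clauses *objects*. We construct a naming of objects with three properties.

- (i) Every object has a name.
- (ii) Objects with a common name are of the same kind and are equivalent.
- (iii) Let $\mathcal C$ be a c.e. set of tuples $(o_1,\dots,o_n,\theta)$, where the $o_i$ are objects and $\theta$ is a quantifier-free $\Sigma$-formula in a fixed tuple $\bar y$. Then the following relation on $(a_1,\dots,a_n,\bar y)$ is definable: for some member of $\mathcal C$, each $a_i$ names $o_i$ and $\theta(\bar y)$ holds.

Suppose first that $A$ is ULF. By (∗), there are finitely many equivalence classes of expressions, and hence of clauses. By Lemma A.2, the same is true of statements. Assign distinct vectors in $\{0,1\}^d$ to the classes, and let each vector name the members of its class. The relation in (iii) is a disjunction of quantifier-free formulas, so it is definable by (∗).

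Otherwise, choose $m$ as in the proof of Lemma 4.4 and put $d=m+1$. Fix an effective injective numbering $\#$ of the objects and an effective list $e_0,e_1,\dots$ of the expressions in $m$ variables. Say that $(\bar a,b)$ names $o$ if, for some $j$,

$$b=e_j(\bar a),\qquad b\notin\{e_i(\bar a)\mid i<j\},\qquad|\{e_i(\bar a)\mid i<j\}|=\#o.$$

A tuple determines $j$, so it names at most one object. Any $\bar a$ with $|A[\bar a]|>\#o$ extends to a name of $o$. For fixed $j$ and $o$, the displayed condition is a quantifier-free formula computable from $j$ and $o$. The relation in (iii) is thus a c.e. disjunction, and Lemma 4.4 applies.

In both cases, (iii) defines $D_T$, $\mathrm{Ev}$, and the following predicates.

- $C_\tau(\bar p,q)$: the name variables $\bar p$ of $\tau$ name terms $\bar t$ of the required types, and $q$ names $\tau[\bar t/\bar p]$.
- $\mathrm{Grd}(q,q',\bar x)$: $q$ names a statement $s$, and $q'$ names a clause $(g,Y)\in U(s)$ with $g(\bar x)\ne0$.
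- $\mathrm{Out}(q',\bar x,\bar y)$: $q'$ names a clause $(g,Y)$ with $\bar y\in Y(\bar x)$.

By Lemma A.2, $\sigma\in\mathrm{adv}(s,Q_0)$ holds exactly when $Y(\sigma)$ meets $Q_0$ for every $(g,Y)\in U(s)$ with $g(\sigma)\ne0$. We therefore define

$$\lceil\tau\rceil\equiv\exists q.\ C_\tau(\bar p,q)\wedge\forall q'.\big(\mathrm{Grd}(q,q',\bar x)\to\exists\bar y.\ \mathrm{Out}(q',\bar x,\bar y)\wedge Q_0(\bar u,\bar y)\big).$$

By (i), the quantifiers reach every object required. By (ii) and congruence, it does not matter which object with a given name is used. ∎

### A.3 Completeness

**Proof of Lemma 4.6.** Let $\Gamma$ consist of the triples $H_N$ for all nonterminals $N$. We first record two instances of Adapt.

**(E)** The triple $\langle p\mid D_E\rangle\{P\}\,E\,\{Q\}$ follows from $H_E$ if $D_E(p)\wedge P\wedge\mathrm{Ev}(p,\bar x,r)$ implies $Q$. To verify (2), keep the same value of $p$.

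**(S)** The triple $\langle p\mid D_S\rangle\{P\}\,S\,\{Q\}$ follows from $H_S$ under the following condition. For each valuation in which $p$ names some $s\in L(S)$, and each $\sigma\in P$, there is a statement $\kappa$ with

$$\sigma\in\mathrm{adv}(s;\kappa,\,Q_0)\quad\text{and}\quad\mathrm{adv}(\kappa,Q_0)\subseteq Q.$$

To verify (2), keep the values of $p$ and $\bar u$, and instantiate $c$ by a name of $\kappa$. In particular, (S) gives $\langle p\mid D_S\rangle\{\lceil p;\pi\rceil\}\,S\,\{\lceil\pi\rceil\}$ for every pattern $\pi$, even one that contains $p$.

We now derive $\Gamma\vdash H_T$ by induction on the template $T$. For a nonterminal, use ApplyHP.

For $T=x_i$, use Var with postcondition $r=x_i$, and then Adapt with $p$ a name of $x_i$.

For $T=f(T_1,\dots,T_n)$, use (E) to rename the parameter of $H_{T_i}$ to $p_i$, and apply Op. If each $p_i$ names $e_i\in L(T_i)$, the resulting postcondition says that $r=f(e_1,\dots,e_n)(\bar x)$. Adapt, with $p$ a name of that expression, gives $H_T$.

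For any other statement template $T$, let $T_j$ range over its immediate subtemplates, and let $\tau$ be the pattern obtained by replacing each $T_j$ with a fresh name variable $p_j$. Apply the rule for the outermost constructor to the premises below. The triple for $T_j$ has prefix $\langle p_j\mid D_{T_j}\rangle$.

| $T$ | Premises |
|---|---|
| $\mathsf{skip}$ | none |
| $x_i:=T_1$ | $\{\lceil\tau;c\rceil\}\,T_1\,\{\lceil c\rceil[r/x_i]\}$ |
| $T_1;T_2$ | $\{\lceil p_1;(p_2;c)\rceil\}\,T_1\,\{\lceil p_2;c\rceil\}$ and $\{\lceil p_2;c\rceil\}\,T_2\,\{\lceil c\rceil\}$ |
| $T_1\sqcup T_2$ or $T_1\sqcap T_2$ | $\{\lceil p_j;c\rceil\}\,T_j\,\{\lceil c\rceil\}$ for $j=1,2$ |
| $\mathsf{if}\ T_0\ \mathsf{then}\ T_1\ \mathsf{else}\ T_2$ | $\{\lceil\tau;c\rceil\}\,T_0\,\{r\,?\,\lceil p_1;c\rceil:\lceil p_2;c\rceil\}$ and $\{\lceil p_j;c\rceil\}\,T_j\,\{\lceil c\rceil\}$ for $j=1,2$ |
| $\mathsf{while}\ T_0\ \mathsf{do}\ T_1$ | $\{\lceil\tau;c\rceil\}\,T_0\,\{r\,?\,\lceil p_1;(\tau;c)\rceil:\lceil c\rceil\}$ and $\{\lceil p_1;(\tau;c)\rceil\}\,T_1\,\{\lceil\tau;c\rceil\}$ |

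Each statement premise is an instance of (S). Each expression premise is an instance of (E), by the equation for $\mathrm{adv}$ at that constructor. In the last row this is the fixed-point equation, and the loop invariant is $\lceil\tau;c\rceil$.

In every row we obtain a triple about $T$ with postcondition $\lceil c\rceil$. By the same equations, its precondition is implied by $\lceil\tau;c\rceil$. Now apply Adapt. Given $p_j$ naming $t_j\in L(T_j)$, choose $p$ to name $\tau[\bar t/\bar p]\in L(T)$, and keep the values of $c$ and $\bar u$. This yields $H_T$.

For a production $N\to T$, the formula $D_T$ implies $D_N$. One more use of Adapt therefore turns $H_T$ into the premise that HP requires for this production. A single application of HP then gives $\vdash H_N$. Each node of each production accounts for a bounded number of rule applications. ∎

**Proof of Lemma 4.7.** Let $\langle\bar p'\mid D'\rangle\{P'\}\,N\,\{Q'\}$ be valid. We verify (2) with premise $H_N$. Given $p$ naming some $t\in L(N)$, choose the values of $\bar p'$ that validity provides for $t$. Let $\bar z'$ and $\sigma\in P'$ be given, so that $\sigma\in\mathrm{adv}(t,Q')$.

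If $t$ is an expression, then $\mathrm{Ev}(p,\sigma,r)$ forces $r=t(\sigma)$, and $Q'$ follows.

If $t$ is a statement, then $Q'=Q_0$. Give the premise's copy of $\bar u$ the values that $\bar u$ has in the conclusion, and let $c$ name $\mathsf{skip}$. Then $\lceil p;c\rceil$ holds at $\sigma$, and $\lceil c\rceil$ defines the same set as $Q'$. ∎

This completes the proof of Theorem 4.3.

### A.4 Exact Summaries and Expressiveness

**Proof of Theorem 4.8 and Corollary 4.9.** If $(D,R)$ is an exact summary, then $\exists\bar p.\,D\wedge R$ defines the relation of Definition 4.2.

Conversely, apply Lemma 4.5 with $Q_0\equiv(\bar x\ne\bar u)$. If $p$ names a deterministic statement $s$, then $\neg\lceil p\rceil$ says that $s$ maps $\bar x$ to $\bar u$. After renaming variables, $D_N$ and $\neg\lceil p\rceil$ form an exact summary.

The triple in the corollary is valid by exactness, so Theorem 4.3 derives it. Also by exactness, the displayed implication is the definition of the UL triple, with $\bar p$ in place of the program. ∎

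**Proof of Theorem 4.10.** Take $\mathbb N$ with $0$, $1$, $==$, $\mathsf{ite}$, and the operation $\mathit{up}(m,n)$ that returns $n+1$ if $m=\lfloor n/2\rfloor$ and $0$ otherwise. This algebra is definable in Presburger arithmetic, so its theory is decidable. Its constants generate all of $\mathbb N$.

*Single programs.* Using temporary variables, rewrite a deterministic program so that each step applies one operation. A step then writes $0$, $1$, a copy of a variable, or a value $n+1$ where both $n$ and $\lfloor n/2\rfloor$ are currently held in variables.

We claim that for each $j$ there is a bound $B_j$ with the following property. Let $h\le\infty$, and consider a time interval in which at most $j$ variables hold values below $h$ at any one time. Then at most $B_j$ distinct values below $h$ are held during the interval.

Take $B_0=0$. For $j>0$, trace a held value $v<h$ backward through copies and increments. We reach a value $a\le v$ that is $0$, $1$, or held at the start of the interval. There are at most $j+2$ possibilities for $a$.

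Write $v=a+\ell$ and $h'=a+\lceil\ell/2\rceil$. While the traced value climbs from $h'$ to $v$, some variable holds a value in $[h',h)$. Hence at most $j-1$ variables hold values below $h'$ during that period.

In the same period, $\lfloor n/2\rfloor$ is held for each of the $\lfloor\ell/2\rfloor$ integers $n\in[h',v)$, and all these values are below $h'$. So $\lfloor\ell/2\rfloor\le2B_{j-1}$, and $B_j=(j+2)(4B_{j-1}+2)$ suffices.

Now take $h=\infty$ and let $j$ be the number of variables. Every run visits a bounded number of configurations, independently of the input. A terminating deterministic run repeats no configuration, so its length is bounded. The input-output relation is therefore a finite disjunction of quantifier-free path formulas.

*Sets of programs.* By Trakhtenbrot's theorem [1950], one can compute from a Turing machine a relational first-order sentence $\varphi$ that has a finite model if and only if the machine halts. Apply Lemma A.1 to $\varphi$, with $\bar y$ empty. The set $F$ can have any positive finite size, so some program of the resulting grammar terminates on the all-zero state exactly when the machine halts.

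The synthesis problem with that single input and $\psi\equiv\mathit{true}$ is therefore unrealizable exactly when the machine does not halt. An effective proof system with a decidable oracle derives only a c.e. set, so it cannot be both sound and complete. ∎

### A.5 The Extensions

Over $\mathbf Z$, we let the single integer $\#o$ be the name of $o$. Properties (i)–(iii) hold because c.e. relations are arithmetical.

**Proof of Theorem 4.11.** We have $\mathrm{adv}^{\downarrow}\subseteq\mathrm{adv}$. Also, $\mathrm{adv}^{\downarrow}(s,\cdot)=\mathrm{wp}(s^*,\cdot)$, where $s^*$ is $s$ with the two choices exchanged.

*Soundness.* Only two cases of §A.1 change. In Adapt, the conjunct $\delta\to\delta'$ ensures that the transformer used by the premise is contained in the one used by the conclusion.

In the loop rule, fix the guard, the body, the parameters, and all logical variables other than $n$. If $\delta$ holds, then $\exists n\ge0.\,I$ is a post-fixed point, as before. If $\delta$ fails, strong induction on $n\ge0$ shows that $I$ is contained in the least fixed point.

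*Completeness.* Let $\delta$ be the flag of the goal, and include its free variables in $\bar u$. Redefine $\lceil\tau\rceil$ to use $\mathrm{adv}$ when $\delta$ holds and $\mathrm{adv}^{\downarrow}$ otherwise. It remains definable, by Lemma A.2 applied to $s^*$. Give every $H_S$ the flag $\delta$. Both transformers obey the same equations at constructors other than loops, so only the loop case of §A.3 changes.

For $\tau=\mathsf{while}\ p_0\ \mathsf{do}\ p_1$, put

$$w_0=\mathsf{while}\ 1\ \mathsf{do}\ \mathsf{skip},\qquad w_{n+1}=\mathsf{if}\ p_0\ \mathsf{then}\ (p_1;w_n)\ \mathsf{else}\ \mathsf{skip}.$$

For an integer $n$, let $v_n$ be $\tau$ if $\delta$ holds and $w_{\max(n,0)}$ otherwise. The name of $w_n$ is computable from $p_0$, $p_1$, and $n$, so the following assertions are definable:

$$I\equiv\lceil v_n;c\rceil,\qquad J\equiv(\delta\vee n>0)\wedge\lceil p_1;(v_{n-1};c)\rceil.$$

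If $\delta$ fails, then $I$ implies $n>0$, because $\mathrm{adv}^{\downarrow}(w_0,\cdot)$ is empty. Unfolding $v_n$ once thus gives the guard premise, with $Q\equiv\lceil c\rceil$, by (E). The body premise follows by (S), with $\kappa=v_{n-1};c$ and witness $m=\max(n-1,0)$.

Finally, $\lceil\tau;c\rceil$ implies $\exists n\ge0.\,I$. This is trivial if $\delta$ holds. Otherwise, preservation of increasing unions (Lemma A.2) makes the least fixed point the union of its finite iterates, which are the sets $\mathrm{adv}^{\downarrow}(w_n,\cdot)$. Adapt now yields $H_T$ as before. ∎

**Proof of Theorem 4.12.** The new axioms state the equations of $\mathrm{adv}$ for the new statements. They are therefore sound, and they are treated like Skip in §A.3. Restrict attention to statements that use only the finitely many sets $V$ occurring in $G$. The predicates $D_T$, $\mathrm{Ev}$, and $C_\tau$ remain arithmetical. For completeness it thus suffices to define $\mathrm{adv}(s,Q_0)$ in $\mathbf Z^{\mathrm{arr}}$, uniformly in $\#s$.

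An *annotation* of $s$ assigns sets of states $P_o$ and $Q_o$ to each statement occurrence $o$ in $s$. Writing $o_1,o_2$ for the immediate substatements of $o$ and $e$ for its guard, we require the following.

- For an atomic statement, $P_o\subseteq\mathrm{adv}(o,Q_o)$.
- For a sequence, $P_o\subseteq P_{o_1}$, $Q_{o_1}\subseteq P_{o_2}$, and $Q_{o_2}\subseteq Q_o$.
- For a conditional, an angelic choice, or a demonic choice, $Q_{o_1}\cup Q_{o_2}\subseteq Q_o$. In addition, $P_o$ is contained in $e\,?\,P_{o_1}:P_{o_2}$, in $P_{o_1}\cap P_{o_2}$, or in $P_{o_1}\cup P_{o_2}$, respectively.
- For a loop, $P_o\subseteq e\,?\,P_{o_1}:Q_o$ and $Q_{o_1}\subseteq P_o$.

Structural induction, using the greatest fixed point for loops, gives $P_o\subseteq\mathrm{adv}(o,Q_o)$ in every annotation. Conversely, starting from $Q_s=Q_0$ and working from the root downward, the equations of $\mathrm{adv}$ give an annotation with $P_o=\mathrm{adv}(o,Q_o)$ everywhere.

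Hence $\sigma\in\mathrm{adv}(s,Q_0)$ if and only if some annotation has $\sigma\in P_s$ and $Q_s\subseteq Q_0$. One infinite array encodes an annotation, and the four conditions are arithmetical in that array and $\#s$. This is the required definition.

For the lower bound, we use the standard reduction for countable nondeterminism [Apt and Plotkin 1986]. Given a computable tree of finite sequences of natural numbers, consider the program that starts at the root, repeatedly chooses a child demonically, and stops on leaving the tree. Take this one program as the grammar, with one input and $\psi\equiv\mathit{true}$.

This problem is unrealizable exactly when the tree has an infinite branch, which is a $\Sigma^1_1$-complete property. A set that is c.e. relative to the first-order theory of $\mathbf Z$ is hyperarithmetical, and so cannot be $\Sigma^1_1$-hard. ∎
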